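# Constructing all extensions of a maximal dual-feasible function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three principles due to Rietz, Alves, Valério de Carvalho and Clautiaux extend a maximal dual-feasible function from $[0,1]$ to $\mathbb{R}$, but they reach only special extensions. We give a principle that produces exactly the maximal extensions of any maximal dual-feasible function from $[0,1]^m$ to $\mathbb{R}^m$, for every $m$. For $m=1$, one explicit extension takes the largest possible value at all negative arguments simultaneously. For $m\ge2$, such an extension need not exist. For every $m$, we also construct an extension that keeps the modulus of continuity in each coordinate direction, for all increments up to $1/2$. The constant $1/2$ is best possible.

**Keywords:** Integer linear programming; dual-feasible functions; superadditive extension; lifting.

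## 1 Introduction

Dual-feasible functions turn the coefficients of a knapsack constraint into valid inequalities and lower bounds [1]. In their standard form they are defined on $[0,1]$, or on $[0,1]^m$ when $m$ constraints are treated together [2]. Coefficients of arbitrary sign call for functions defined on the whole space.

For $m=1$, Rietz *et al.* [11] gave three principles that extend a maximal function to $\mathbb{R}$. The first repeats the function periodically on top of a staircase. The other two attach affine pieces, and the second requires a Lipschitz condition. Later, Köppe and Wang characterised the maximal functions on $\mathbb{R}$ [8], and derived new ones from Gomory–Johnson functions [7]. Their characterisation decides whether a proposed extension is maximal. It does not show how to build the extensions of a given function, or whether there is a best one.

We improve the principles of [11] in three ways. Let $g$ be any maximal dual-feasible function on $[0,1]^m$.

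1. Theorem 1 converts an arbitrary function with values in a prescribed interval into a maximal extension of $g$ to $\mathbb{R}^m$. Every maximal extension arises in this way.
2. For $m=1$, Theorem 2 merges the second and third principles of [11] into one formula that needs no Lipschitz condition. One member of this family is at least as large as every other extension at every negative argument.
3. For every $m$, Theorem 3 gives an extension with the same coordinatewise moduli of continuity as $g$, for increments up to the sharp threshold $1/2$. In particular, a continuous $g$ always has a uniformly continuous maximal extension.

Several ingredients are classical. The smallest superadditive extension from an interval to the positive half-line is due to Bruckner [3]; see also Laatsch [10] and the knapsack functions of Gilmore and Gomory [4]. What we add in Theorem 2 is that, for a maximal dual-feasible function, this extension remains superadditive after reflection to the negative half-line. This is a form of sequence-independent lifting in the sense of Wolsey [12] and Gu *et al.* [6]. The passage to symmetric subadditive functions follows [5, 7, 8], and Lemma 3 is a rearrangement argument in the spirit of the Steinitz lemma.

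Section 2 contains the definitions and a criterion for maximality. The principles are stated and proved in Section 3 and illustrated in Section 4. Section 5 concludes.

## 2 General dual-feasible functions

Let $Q:=[0,1]^m$ and $\mathbf 1:=(1,\dots,1)$, and let $e_1,\dots,e_m$ be the unit vectors. Vectors are compared componentwise.

**Definition 1.** *A function $f:Q\to[0,1]$ is a* dual-feasible function (DFF) *if every finite family of points $x^i$ of its domain, with repetitions allowed, satisfies*
$$\sum_i x^i\le \mathbf 1\ \Longrightarrow\ \sum_i f(x^i)\le 1. \tag{1}$$
*A function $f:\mathbb{R}^m\to\mathbb{R}$ with this property is a* general DFF. *A (general) DFF is* maximal, *or a* (general) MDFF, *if no other function of the same kind is everywhere at least as large.*

A function $f$ is *superadditive on* $S$ if $f(x+y)\ge f(x)+f(y)$ whenever $x,y,x+y\in S$, and *subadditive* if $-f$ is superadditive. It is *symmetric* if $f(x)+f(\mathbf 1-x)=1$ for all $x$. A function $g:Q\to[0,1]$ is a MDFF if and only if it is superadditive and symmetric with $g(0)=0$ [1, 2].

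Throughout, $g$ denotes a MDFF on $Q$. An *extension* of $g$ always means a general MDFF that agrees with $g$ on $Q$. Put
$$U(g):=\{u\in\mathbb{R}^m: g(x)\le u^\top x\text{ for all }x\in Q\}.$$
This set contains $(2,\dots,2)$, since $g(x)\le1/\lfloor 1/\|x\|_\infty\rfloor\le2\|x\|_\infty$ for $x\neq0$. For $m=1$, it equals $[t_0,\infty)$, where $t_0:=\sup_{0<x\le1}g(x)/x$.

For $m=1$, the extensions found in [11] are symmetric and have the following values at $x<0$.

- *Principle I:* $g(x-\lfloor x\rfloor)+b\lfloor x\rfloor$, where $b\ge b_0:=\sup\{g(y)+g(z)-g(y+z-1): y,z\in[0,1],\ y+z\ge1\}$.
- *Principle II:* $tx+1-p$, where $g$ is Lipschitz-continuous with constant $t$, and $1\le p\le t$.
- *Principle III:* $tx+1-t$, where $t\ge t_0$.

It will be convenient to subtract our functions from a linear one.

**Definition 2.** *Let $D\subseteq\mathbb{R}^m$ be a product of copies of $\mathbb{R}$ and $[0,1]$, and let $c\ge0$. A function $\pi:D\to[0,c]$ is* admissible *at level $c$ if $\pi(0)=0$, $\pi(x)+\pi(\mathbf 1-x)=c$ for all $x\in D$, and*
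$$\pi(x)+\pi(y)+\pi(z)\ge c\quad\text{for all }x,y,z\in D\text{ with }x+y+z=\mathbf 1. \tag{2}$$

Given the other conditions, (2) is equivalent to subadditivity on $D$. For $u\in U(g)$, we always write
$$c:=u^\top\mathbf 1-1,\qquad \pi_0(x):=u^\top x-g(x)\quad(x\in Q).$$
Then $\pi_0$ is admissible on $Q$ at level $c$.

For $m=1$, the next lemma follows from [8, Proposition 1 and Theorem 4]. It serves only as a tool, and we include a proof that covers every $m$.

**Lemma 1.** *Let $f:\mathbb{R}^m\to\mathbb{R}$ agree with $g$ on $Q$. Then $f$ is an extension of $g$ if and only if, for some $u\in U(g)$, the function $\pi(x):=u^\top x-f(x)$ is admissible on $\mathbb{R}^m$ at level $c$.*

*Proof.* Every $x\ge0$ is a sum of points of $Q$. Hence, if $f$ is superadditive, it is nonnegative on $\mathbb{R}^m_+$ and nondecreasing.

Let $\pi$ be admissible. Then $f$ is superadditive and symmetric, so $\sum x^i\le\mathbf 1$ implies $\sum f(x^i)\le f(\mathbf 1)=1$. A general DFF $h\ge f$ satisfies $h(x)\le1-h(\mathbf 1-x)\le f(x)$. Thus $f$ is maximal.

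Conversely, let $f$ be an extension. If $f(x+y)<f(x)+f(y)$, we could raise the value at $x+y$ to $f(x)+f(y)$, because each occurrence of $x+y$ in (1) can be replaced by $x$ and $y$. So $f$ is superadditive.

By Fekete's lemma, $\varphi(x):=\lim_{n\to\infty} f(nx)/n$ exists, and $f(x)\le\varphi(x)\le-f(-x)$. The function $\varphi$ is superadditive with $\varphi(2x)=2\varphi(x)$, hence midpoint concave. It is also nonnegative on $\mathbb{R}^m_+$. A midpoint concave function on $\mathbb{R}^m$ that is bounded below on a nonempty open set is concave (the Bernstein–Doetsch theorem [9]). A supergradient $u$ of $\varphi$ at $0$ therefore satisfies $f(x)\le u^\top x$ for all $x$. So $u\in U(g)$, and $\pi$ is nonnegative and subadditive, with $\pi(0)=0$ and $\pi(\mathbf 1)=c$.

It remains to exclude that $\pi(x)+\pi(\mathbf 1-x)=c+\delta$ with $\delta>0$. Exchanging $x$ and $\mathbf 1-x$ if necessary, assume $\eta:=\pi(x)>0$. For every integer $n\ge1$, subadditivity and nonnegativity give
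$$nf(x)+f(\mathbf 1-nx)=1+c-n\pi(x)-\pi(\mathbf 1-nx)\le1-\max\{\delta,n\eta-c\}\le1-n\varepsilon,$$
where $\varepsilon:=\delta\eta/(c+\delta)$. If a family with sum at most $\mathbf 1$ contains $x$ exactly $n$ times, its other members contribute at most $f(\mathbf 1-nx)$. Hence $f(x)$ can be raised by $\varepsilon$, which contradicts maximality. □

The vector $u$ is unique, because $\pi$ is bounded. We call it the *slope* of $f$.

## 3 Construction principles

We continue the numbering of [11]. Both new principles free one coordinate at a time. Let $D_j:=\mathbb{R}^j\times[0,1]^{m-j}$, so that $D_0=Q$ and $D_m=\mathbb{R}^m$. For $1\le j\le m$, the set $D_j$ is the disjoint union of $D_{j-1}$ and
$$N_j:=\{x\in D_j:x_j<0\},\qquad P_j:=\{x\in D_j:x_j>1\}=\mathbf 1-N_j.$$
Put $E_j:=D_{j-1}\cup P_j$. The *reflection* of $H:E_j\to[0,c]$ is the function on $D_j$ that equals $H(x)$ on $E_j$ and $c-H(\mathbf 1-x)$ on $N_j$.

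**Lemma 2.** *Let $H:E_j\to[0,c]$ be subadditive on $E_j$ and admissible on $D_{j-1}$. Suppose that*
$$H(\mathbf 1-y)+H(\mathbf 1-z)\le c+H(x)\quad\text{for all }x\in P_j,\ y,z\in N_j\text{ with }x+y+z=\mathbf 1. \tag{3}$$
*Then the reflection $\pi$ of $H$ is admissible on $D_j$.*

*Proof.* Only (2) needs checking. At most two of its three points lie in $N_j$.

1. If none does, all three lie in $D_{j-1}$, where (2) holds.
2. If only $z$ does, then $\pi(x)+\pi(y)\ge H(\mathbf 1-z)=c-\pi(z)$.
3. If $y$ and $z$ do, then $x\in P_j$, and (2) is (3). □

### 3.1 Principle IV

The *closure* on $S$ of a nonnegative function $\beta$ is
$$[\beta]_S(x):=\inf\Big\{\sum_{i=1}^n\beta(x^i): n\ge1,\ x^i\in S,\ \sum_{i=1}^nx^i=x\Big\}\qquad(x\in S).$$
It is subadditive on $S$, and $0\le[\beta]_S\le\beta$. The next principle takes a closure on the negative side and then one on the positive side. The second closure turns out never to spoil the effect of the first.

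**Theorem 1.** *Let $g$ be a MDFF on $Q$, let $u\in U(g)$, and let $\sigma:\mathbb{R}^m\to[0,c]$ be any function. For $j=1,\dots,m$, put*
$$\alpha_j:=[\sigma]_{N_j},\qquad \beta_j(x):=\begin{cases}\pi_{j-1}(x),&\text{if }x\in D_{j-1},\\ c-\alpha_j(\mathbf 1-x),&\text{if }x\in P_j,\end{cases}$$
*and let $\pi_j$ be the reflection of $[\beta_j]_{E_j}$.*

*(a) The function $f_{u,\sigma}(x):=u^\top x-\pi_m(x)$ is an extension of $g$ with slope $u$.*

*(b) Every extension $f$ of $g$ has this form. More precisely, $f=f_{u,\sigma}$ when $u$ is the slope of $f$ and $\sigma(x)=u^\top x-f(x)$.*

*Proof.* (a) By Lemma 1, it suffices to show by induction that $\pi_j$ is admissible on $D_j$. Assume this for $\pi_{j-1}$, and write $\beta:=\beta_j$ and $H:=[\beta]_{E_j}$.

The coordinates $j,\dots,m$ of a point of $E_j$ are nonnegative. So if a sum of such points lies in $D_{j-1}$, then all its terms and partial sums do. The subadditivity of $\pi_{j-1}$ now gives $H=\pi_{j-1}$ on $D_{j-1}$. By Lemma 2, only (3) remains.

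Take $x,y,z$ as in (3), and any decomposition $x=x^1+\dots+x^n$ with $x^i\in E_j$. The points $w^i:=z+x^1+\dots+x^i$ lead from $w^0=z\in N_j$ to $w^n=\mathbf 1-y\in P_j$. They lie in $D_j$, since $0\le z_k\le w^i_k\le1-y_k\le1$ for $k>j$. Let $r$ be the first index with $w^r_j\ge0$, and put
$$a:=w^r\in E_j,\qquad b:=\mathbf 1-w^{r-1}\in P_j.$$
Then $a+b=\mathbf 1+x^r$. We claim that
$$H(a)+H(b)\le c+\beta(x^r). \tag{4}$$

1. If $a\in D_{j-1}$, then $b=(\mathbf 1-a)+x^r$ gives $H(a)+H(b)\le\beta(a)+\beta(\mathbf 1-a)+\beta(x^r)=c+\beta(x^r)$.
2. If $a\in P_j$, then $x^r\in P_j$. All three points in $\mathbf 1-x^r=(\mathbf 1-a)+(\mathbf 1-b)$ lie in $N_j$. The subadditivity of $\alpha_j$ gives $\beta(a)+\beta(b)\le c+\beta(x^r)$, and (4) follows from $H\le\beta$.

Now $\mathbf 1-y=a+\sum_{i>r}x^i$ and $\mathbf 1-z=b+\sum_{i<r}x^i$. Therefore
$$H(\mathbf 1-y)+H(\mathbf 1-z)\le H(a)+H(b)+\sum_{i\ne r}\beta(x^i)\le c+\sum_{i=1}^n\beta(x^i).$$
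Taking the infimum over all decompositions proves (3).

(b) By Lemma 1, this $\sigma$ is admissible on $\mathbb{R}^m$, and it equals $\pi_0$ on $Q$. Closures leave it unchanged because it is subadditive. Moreover, $c-\sigma(\mathbf 1-x)=\sigma(x)$. By induction, $\alpha_j$, $\beta_j$ and $\pi_j$ are all restrictions of $\sigma$. □

For $m=1$, every general MDFF other than $x\mapsto ax$ with $0\le a<1$ restricts to a MDFF on $[0,1]$, by [8, Theorem 4]. As $g$ varies, Principle IV thus generates all general MDFFs on $\mathbb{R}$ except these linear ones.

### 3.2 The strongest extension in dimension one

Let $m=1$. Bruckner's extension [3] of $g$ to the positive half-line is
$$G(x):=\sup\Big\{\sum_{i=1}^n g(x_i): n\ge1,\ x_i\in[0,1],\ \sum_{i=1}^n x_i=x\Big\}\qquad(x\ge0).$$
It satisfies $G=g$ on $[0,1]$ and $G(x)\le t_0x$.

**Theorem 2.** *Let $g:[0,1]\to[0,1]$ be a MDFF.*

*(a) For all $t\ge t_0$ and $1\le p\le t$, the following function is an extension of $g$:*
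$$f_{t,p}(x):=\begin{cases}\min\{1-G(1-x),\ tx+1-p\},&\text{if }x<0,\\ \max\{G(x),\ tx+p-t\},&\text{if }x>1,\\ g(x),&\text{otherwise.}\end{cases}$$

*(b) The following function is an extension of $g$:*
$$f^*(x):=\begin{cases}1-G(1-x),&\text{if }x<0,\\ G(x),&\text{otherwise.}\end{cases}$$

*(c) Every general DFF $h$ that agrees with $g$ on $[0,1]$ satisfies $h\le f^*$ on $(-\infty,1]$. If $h$ is maximal, then also $h\ge f^*$ on $[0,\infty)$.*

*Proof.* (a) Apply Theorem 1 with $u=t$ and $\sigma\equiv p-1$. Then $\alpha_1\equiv p-1$, and $\beta_1=t-p$ on $(1,\infty)$. Let $x>1$. A decomposition of $x$ with a term larger than $1$ has total $\beta_1$-value at least $t-p$, and the single term $x$ attains this value. The infimum over the other decompositions is $tx-G(x)$. Hence $\pi_1(x)=\min\{t-p,\ tx-G(x)\}$, which gives the formula for $x>1$. The formula for $x<0$ follows by symmetry.

(b) We show that $f^*=f_{t_0,1}$, that is, $G(x)\ge t_0x+1-t_0$ for $x>1$. Given $a\in(0,1]$, write $x=na+r$ with $n\in\mathbb{N}$ and $0\le r<a$. We have $g(r)=1-g(1-r)\ge t_0r+1-t_0$ and $na\le x$. Hence
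$$G(x)\ge ng(a)+g(r)\ge t_0x+1-t_0-x\Big(t_0-\frac{g(a)}a\Big).$$
The last term can be made arbitrarily small by the choice of $a$.

(c) For $x<0$, apply (1) to $x$ together with any decomposition of $1-x$ into terms from $[0,1]$. This gives $h(x)\le1-G(1-x)$. If $h$ is maximal, it is superadditive, so $h\ge G$ on $[0,\infty)$. □

The choice $p=t$ recovers Principle III, because $G(x)\le tx$. Suppose instead that $g$ is Lipschitz-continuous with constant $t$. Dividing the terms of a decomposition of $x>1$ by $x$ shows that $G(x)\le1+t(x-1)$. So $f_{t,p}$ is then the function of Principle II.

Consider a knapsack constraint $\sum_i\ell_ia_i\le1$ in nonnegative integers $a_i$, with all $\ell_i\le1$. By (c), the valid inequality $\sum_if^*(\ell_i)a_i\le1$ dominates the one obtained from any other extension of $g$. Thus the negative coefficients never have to be traded against each other.

### 3.3 Principle V

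For a nondecreasing function $h$ on $Q$ or $\mathbb{R}^m$ and for $0<s\le1$, let $\omega_k(h;s)$ be the supremum of $h(x)-h(x-se_k)$ over all such pairs of points in its domain. This is the modulus of continuity of $h$ in direction $k$.

If $f$ is an extension of $g$ with slope $u$, then $f(x)-f(x-se_k)\le-f(-se_k)$, with equality at $x=0$. Consequently,
$$\omega_k(f;s)=-f(-se_k)\ge\max\{\omega_k(g;s),\,u_ks\}. \tag{5}$$
We now attain these bounds for all $k$ and all $s\le1/2$ with a single function.

Let real numbers $\rho_k(s)$ be given for $1\le k\le m$ and $0<s\le1/2$. A *step* is a vector $-se_k$ with $0<s\le1/2$, and its *cost* is $\rho_k(s)$. A function $\pi$ is *regular* if
$$\pi(x-se_k)\le\pi(x)+\rho_k(s)$$
for every step, whenever both points belong to its domain.

Given $\pi:D_{j-1}\to\mathbb{R}$, an *item* is a point $v\in D_{j-1}$, and its cost is $\pi(v)$. A *representation* of $x\in\mathbb{R}^m$ is a finite list of items and steps with sum $x$. Its cost is the sum of the costs of its terms.

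**Lemma 3.** *Let $\pi:D_{j-1}\to\mathbb{R}$ be regular.*

*(a) Let $D\in\{D_{j-1},D_j\}$ and $z,z+x\in D$. Every representation of $x$ can be replaced by one of no greater cost, say $v^1,\dots,v^n$, such that $z+v^1+\dots+v^i\in D$ for all $i$.*

*(b) If $\pi$ is also subadditive with $\pi(0)=0$, then every representation of a point $x\in D_{j-1}$ costs at least $\pi(x)$.*

*Proof.* (a) As long as the list contains an item $v$ and a step $d$ with $v+d\in D_{j-1}$, replace them by the item $v+d$. This shortens the list and, by regularity, does not increase its cost.

Call a coordinate *bounded* if $D$ restricts it to $[0,1]$. Then $D_{j-1}$ restricts it as well. After the replacements, if $k$ is bounded and the list contains a step $-se_k$, then every item $v$ in the list has $0\le v_k<s\le1/2$.

We order the terms one by one. Let $w\in D$ be the point reached so far, and suppose that some terms are unused. If an unused step keeps us in $D$, take it. Otherwise, every unused step $-se_k$ has $k$ bounded and $w_k<s$. Some item is then unused, since using only steps would lead to $(z+x)_k<0$ for a bounded $k$. Take any unused item $v$, and let $k$ be bounded. Clearly $w_k+v_k\ge0$.

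1. If an unused step has direction $k$, then $w_k+v_k<1/2+1/2$.
2. If not, all unused terms have a nonnegative $k$-th coordinate, so $w_k+v_k\le(z+x)_k\le1$.

Hence $w+v\in D$, and the ordering continues.

(b) Apply (a) with $D=D_{j-1}$ and $z=0$. Each term raises the value of $\pi$ by at most its cost, by subadditivity for items and by regularity for steps. □

**Theorem 3.** *Let $g$ be a MDFF on $Q$, let $u\in U(g)$, and put $\rho_k(s):=\max\{0,\ \omega_k(g;s)-u_ks\}$. For $j=1,\dots,m$, use the items $v\in D_{j-1}$ with costs $\pi_{j-1}(v)$ to define*
$$H_j(x):=\min\big\{c,\ \inf\{\text{cost of }R: R\text{ is a representation of }x\}\big\}\qquad(x\in\mathbb{R}^m).$$
*Let $\pi_j$ be the reflection of the restriction of $H_j$ to $E_j$, and let $f(x):=u^\top x-\pi_m(x)$.*

*(a) The function $f$ is an extension of $g$ with slope $u$. Equality holds in (5) for all $k$ and all $0<s\le1/2$.*

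*(b) The vector $u$ with $u_k:=\inf_{0<s\le1/2}\omega_k(g;s)/s$ belongs to $U(g)$. For this choice,*
$$\omega_k(f;s)=\omega_k(g;s)\quad\text{for all }k\text{ and all }0<s\le1/2. \tag{6}$$

*(c) For every $m$, there is a MDFF $g$ all of whose extensions $h$ satisfy $\omega_1(h;s)>\omega_1(g;s)$ for all $1/2<s\le1$.*

*Proof.* (a) We show by induction that $\pi_j$ is admissible and regular on $D_j$. For $j=0$, regularity follows from the choice of $\rho_k$. Assume both properties for $\pi_{j-1}$.

Costs are nonnegative and representations can be concatenated. So $H_j$ takes values in $[0,c]$, and it is subadditive and regular on $\mathbb{R}^m$. By Lemma 3(b), it equals $\pi_{j-1}$ on $D_{j-1}$.

To check (3), we may assume $H_j(x)<c$. Take any representation of $x$, and apply Lemma 3(a) with $D=D_j$. The resulting path leads from $z\in N_j$ to $\mathbf 1-y\in P_j$, and each term raises the $j$-th coordinate by at most $1$. Hence the first point $a=z+v^1+\dots+v^r$ with $a_j\ge0$ lies in $D_{j-1}$. Both $a$ and $\mathbf 1-a$ are items, and their costs add up to $c$. Moreover,
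$$\mathbf 1-z=(\mathbf 1-a)+v^1+\dots+v^r,\qquad \mathbf 1-y=a+v^{r+1}+\dots+v^n.$$
So $H_j(\mathbf 1-y)+H_j(\mathbf 1-z)$ is at most $c$ plus the cost of the representation. Taking the infimum gives (3), and $\pi_j$ is admissible by Lemma 2.

The function $x\mapsto c-H_j(\mathbf 1-x)$ is regular because $H_j$ is. It agrees with $\pi_j$ on $N_j\cup D_{j-1}$, while $H_j$ agrees with $\pi_j$ on $D_{j-1}\cup P_j$. No step joins $P_j$ to $N_j$, so $\pi_j$ is regular. This completes the induction.

By Lemma 1, $f$ is an extension with slope $u$. Regularity gives $\pi_m(-se_k)\le\rho_k(s)$, that is, $-f(-se_k)\le\max\{\omega_k(g;s),u_ks\}$. This is the reverse of (5).

(b) We use Lemma 3(b) with $j=1$, the function $-g$, and the step costs $\omega_k(g;s)$. Let $x\in Q$ and $s_1,\dots,s_m\in(0,1/2]$. For an integer $n\ge1$, put $n_k:=\lfloor nx_k/s_k\rfloor$. The point $w:=nx-\sum_kn_ks_ke_k$ lies in $Q$. It is represented by $n$ items $x$ and $n_k$ steps $-s_ke_k$ for each $k$. Hence
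$$-1\le-g(w)\le-ng(x)+\sum_kn_k\,\omega_k(g;s_k).$$
Dividing by $n$ and letting $n\to\infty$ gives $g(x)\le\sum_kx_k\,\omega_k(g;s_k)/s_k$. Taking the infimum over each $s_k$ shows that $u\in U(g)$. Since $u_ks\le\omega_k(g;s)$ for $s\le1/2$, part (a) yields (6).

(c) Let $g(x)$ be $0$, $1/2$ or $1$ according as $x_1<1/2$, $x_1=1/2$ or $x_1>1/2$. This is a MDFF, and $\omega_1(g;s)=1$. For $1/2<s\le1$, apply (1) to $-se_1$ and three copies of $\frac{1+s}3e_1$. Every extension $h$ then satisfies $\omega_1(h;s)=-h(-se_1)\ge2$. □

By (6), the extension in (b) is uniformly continuous whenever $g$ is continuous. An estimate $|g(x)-g(y)|\le\sum_kL_k|x_k-y_k|^\gamma$ with $0<\gamma\le1$ passes to it with the same constants for $\|x-y\|_\infty\le1/2$. If $\gamma=1$, subdividing the segment gives the estimate for all $x,y$. For $m=1$, Theorem 2(c) and (5) show that $f^*$ also satisfies (6).

## 4 Examples

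We now compute some extensions and compare them with those of [11].

### 4.1 From principle IV

The first function below is the one denoted by $f_{MT,0}(\cdot;\lambda)$ in [11].

**Proposition 1.** *Let $m=1$ and $x>1$.*

1. *Let $0<\lambda<1/2$ and $\mu:=1-\lambda$. Let $g$ be $0$ on $[0,\lambda)$, the identity on $[\lambda,\mu]$, and $1$ on $(\mu,1]$. Write $x=n\mu+r$ with $n\in\mathbb{N}$ and $0<r\le\mu$. Then $f^*(x)=n$ if $r\le\lambda$, and $f^*(x)=n+r$ otherwise.*
2. *Let the MDFF $g$ be continuous and piecewise linear with breakpoints in $\frac1q\mathbb{Z}$, where $q$ is a positive integer. Then $f^*(x)=\max_{1\le i\le q}\{g(i/q)+f^*(x-i/q)\}$.*

*Proof.* 1. Note that $n\ge1$. A decomposition of $x$ with $l$ terms larger than $\mu$ has $l\le n$, and its value is at most $l+x-l\mu=x+l\lambda$. This is $n+r$ for $l=n$, and at most $n+r-\lambda$ for $l<n$. If $l=n$ and $r\le\lambda$, the remaining terms sum to less than $\lambda$, so the value is $n$. This proves the upper bounds. They are approached by $n$ terms $\mu+\varepsilon$ and one term $r-n\varepsilon$, as $\varepsilon\downarrow0$.

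2. Two terms outside $\frac1q\mathbb{Z}$ can be shifted in opposite directions, without lowering the value, until one of them reaches $\frac1q\mathbb{Z}$. So we may assume that at most one term lies outside this set. Since $x>1$, some term equals $i/q$ with $1\le i\le q$. This proves "$\le$", and superadditivity gives "$\ge$". □

The recursion in point 2 evaluates $f^*(x)$ with $O(q^2(1+|x|))$ arithmetic operations, using symmetry for $x<0$.

For a numerical comparison, take $\lambda=1/4$ in point 1. Then $f^*(-0.3)=1-f^*(1.3)=-0.55$. So the constraint $0.8a_1+0.5a_2-0.3a_3\le1$ in nonnegative integers yields
$$a_1+0.5a_2-0.55a_3\le1.$$
Here $b_0=3/2$ and $t_0=4/3$ [11, Propositions 4 and 5]. The best coefficient of $a_3$ is therefore $-4/5$ under Principle I and $-11/15$ under Principle III. Principle II does not apply.

Theorem 1 also shows that part (c) of Theorem 2 is special to dimension one.

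**Proposition 2.** *For every $m\ge2$, there is a MDFF on $Q$ none of whose extensions is at least as large as all the others on $\{x:x\le0\}$.*

*Proof.* Let $g(x):=f_{MT,0}(\frac{x_1+x_2}2;\frac14)$, which is superadditive and symmetric. The vector $u=(\frac12,1,0,\dots,0)$ belongs to $U(g)$. Indeed, $g(x)\le\frac{x_1+x_2}2$ unless $x_1+x_2>3/2$, and in that case $x_2>1/2$ and $u^\top x>1$.

Here $c=1/2$, so Theorem 1 gives an extension whose value at $-7e_1$ is at least $-7/2-1/2=-4$. Exchanging the first two coordinates gives one whose value at $-7e_2$ is at least $-4$. Now apply (1) to $-7e_1$, $-7e_2$ and ten copies of $\frac45(e_1+e_2)$. Every extension $h$ satisfies $h(-7e_1)+h(-7e_2)\le-9$, so it cannot reach $-4$ at both points. □

### 4.2 From principle V

Let $m=1$ and $0<\gamma<1$, and consider
$$g(x):=\tfrac12+\tfrac12\operatorname{sgn}(2x-1)\,|2x-1|^\gamma.$$
This function is symmetric, convex on $[0,1/2]$, and zero at $0$. To see that it is a MDFF, take $x,y,z\ge0$ with sum $1$. If all are at most $1/2$, convexity gives $g(x)+g(y)+g(z)\le x+y+z=1$. If $z>1/2$, it gives $g(x)+g(y)\le g(x+y)=1-g(z)$. By symmetry, $g$ is superadditive.

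The derivative of $g$ decreases with the distance from $1/2$. So the largest increment over an interval of length $s$ occurs when the interval is centred at $1/2$, and $\omega_1(g;s)=s^\gamma$. The extension of Theorem 3(b), and likewise $f^*$, is therefore uniformly continuous and satisfies
$$f(-s)=-s^\gamma,\qquad f(1+s)=1+s^\gamma\qquad(0\le s\le1/2).$$

None of the principles of [11] gives a continuous extension of this function. Principle II does not apply, since $g$ is not Lipschitz-continuous. From $g(3/4)>3/4$ we obtain $t_0>1$ and $b_0\ge2g(3/4)-1/2>1$. Principles I and III thus produce jumps at $0$, of positive heights $b-1$ and $t-1$.

## 5 Conclusions

Two closures per coordinate suffice to construct every maximal extension of a maximal dual-feasible function from $[0,1]^m$ to $\mathbb{R}^m$. For one constraint, the reflected knapsack function $f^*$ gives the best possible value to every negative coefficient. For several constraints, no such extension exists in general, but the best values can still be attained simultaneously at all points $-se_k$ with $0<s\le1/2$. For $m\ge2$, our formulas involve nested infima, and we have not addressed their efficient evaluation.
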